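# ON THE DETERMINATION OF EQUILIBRIUM RESOLVENTS BY THEIR RESIDUAL FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the residual functions $\frac12\|x-T_r^Fx\|^2$ of a solvable monotone equilibrium problem, known for all $r>0$, determine its resolvents $T_r^F$ among those of all maximal monotone operators. In the plane, we classify the pairs of operators with a zero and with equal residual functions, and deduce that every subdifferential with a zero is determined. In each Hilbert space of dimension at least three, we construct a smooth strongly convex function whose gradient is not determined. A monotone matrix is determined if and only if it acts as a nonreal complex scalar on no invariant plane, and a Baire generic operator on $\mathbb R^d$ with a zero at the origin is determined. A bounded positive semidefinite self-adjoint operator is determined if and only if it has Lebesgue spectrum on no interval.

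**Keywords.** Determination of convex functions; Equilibrium problem; Maximal monotone operator; Residual function; Resolvent.

## 1. Introduction

Let $\mathscr H$ be a real Hilbert space, and let $F$ be a monotone bifunction on a nonempty closed convex set $\mathscr C\subset\mathscr H$. The Equilibrium Problem (EP) of Blum and Oettli [1] asks for $x\in\mathscr C$ with
$$F(x,y)\ge 0,\quad \forall y\in\mathscr C. \tag{1.1}$$
Under the usual conditions, its solution set $EP(F)$ is the fixed point set of each resolvent $T_r^F$, $r>0$. This paper concerns the *residual maps* and *residual functions*
$$H_r(x)=(I-T_r^F)x,\qquad h_r(x)=\tfrac12\|(I-T_r^F)x\|^2. \tag{1.2}$$

In 2012, López et al. [2] built step sizes for the split feasibility problem from the residuals of a projection. In 2013, Kazmi and Rizvi [3] studied the Split Equilibrium Problem (SEP), which seeks $x\in EP(F_1)$ with $Ax\in EP(F_2)$ for a bounded linear operator $A$. In 2022, Ogwo, Alakoya and Mewomo [4] treated the SEP together with a variational inclusion, using the step size
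$$\lambda_n=\tau_n\frac{g_{r_n}(w_n)}{\|G_{r_n}(w_n)\|^2+\|H_{r_n}(w_n)\|^2}. \tag{1.3}$$
Here $H_r$ is given by (1.2) with $F=F_1$, and
$$g_r(x)=\tfrac12\|(I-T_r^{F_2})Ax\|^2,\qquad G_r(x)=A^*(I-T_r^{F_2})Ax .$$

For projections, $H_r=\nabla h_r$ and $G_r=\nabla g_r$, so the scalar functions contain all the information in the maps. For general bifunctions these identities fail (Remark 3.1). We therefore ask:

*If $EP(F)\neq\emptyset$, do the functions $h_r$, $r>0$, still determine the maps $H_r$?*

The closest results concern convex functions. In 2018, Boulmezaoud, Cieutat and Daniilidis [5] showed that two convex $C^2$ functions, bounded below and with equal gradient norms, differ by a constant. In 2021, Pérez-Aros, Salas and Vilches [6] extended this to lower semicontinuous convex functions and subgradients of minimal norm. In the same year, Vilches [7] proved the analogue for the norm of the proximal map. By Moreau's decomposition, his theorem says that $h_1$ determines a convex function that is bounded below, up to a constant, *among such functions*. Later work covers metric and Banach spaces [8, 9], stability [10], and functions unbounded below [11].

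All these theorems compare two functions, and their proofs use the function values or the symmetry of Hessians. An equilibrium problem need not come from a function. For arbitrary monotone competitors, a single value of $r$ does not even determine the identity operator (Remark 3.2), so we use all values of $r$. To our knowledge, this problem has not been studied. For operators with a zero, we prove the following.

- In the plane, two maximal monotone operators have the same residual functions exactly when their inverses differ only by reversing the sense of rotation on circles about the origin (Theorem 4.1). No regularity is assumed. In particular, a planar subdifferential is determined among all maximal monotone operators.
- In every dimension at least three, the gradient of some smooth strongly convex function shares its residual functions with a continuum of smooth strongly monotone operators (Theorem 4.2).
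- A monotone matrix is determined if and only if it has no *spiral plane*, as defined in Section 2. An operator on $\mathbb R^d$ is determined if its resolvent is piecewise affine and no linear part has a spiral plane (Theorem 4.3). A Baire generic operator on $\mathbb R^d$ with $0\in M0$ is determined (Theorem 4.4).
- A bounded positive semidefinite self-adjoint operator fails to be determined exactly when it has a part equivalent to multiplication by the variable on $L^2(\alpha,\beta)$ (Theorem 4.5). Thus the discrete Laplacian on $\ell_2(\mathbb Z)$ is not determined, although all its finite sections are.

Three classical ideas guided the proofs: doubly ruled surfaces are quadrics [12], conjugating complex zeros preserves a modulus in phase retrieval [13], and commutation relations are tied to absolutely continuous spectrum [14].

Section 2 collects the tools. Section 3 formulates the problem and gives three constructions, and Section 4 proves the theorems. Applications and examples follow in Sections 5 and 6, and Section 7 concludes.

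## 2. Preliminaries

Bifunctions are subject to the following standard conditions.

**Assumption 2.1.** [1] For all $x,y,z\in\mathscr C$:

1. $F(x,x)=0$;
2. $F(x,y)+F(y,x)\le0$;
3. $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
4. $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1.** [15, 16] *Under Assumption 2.1, for $r>0$ and $z\in\mathscr H$ there is a unique $u=T_r^Fz\in\mathscr C$ with $F(u,y)+\frac1r\langle y-u,u-z\rangle\ge0$ for all $y\in\mathscr C$. The operator*
$$M_Fx=\{v: F(x,y)\ge\langle v,y-x\rangle\ \ \forall y\in\mathscr C\},\quad x\in\mathscr C,$$
*with empty values outside $\mathscr C$, is maximal monotone. Moreover, $T_r^F=(I+rM_F)^{-1}$ and $EP(F)=M_F^{-1}(0)$.*

Every continuous monotone map $M:\mathscr H\to\mathscr H$ equals $M_F$ for $\mathscr C=\mathscr H$ and $F(x,y)=\langle Mx,y-x\rangle$.

For a maximal monotone operator $M$, put $J_r^M=(I+rM)^{-1}$ and $M_r=(I-J_r^M)/r$. Then
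$$y=M_rz\iff y\in M(z-ry)\iff z\in M^{-1}y+ry. \tag{2.1}$$
The map $M_r$ is $\frac1r$-Lipschitz, and (2.1) gives $M_rz=M_s(z+(s-r)M_rz)$. Hence $(r,z)\mapsto M_rz$ is continuous on $(0,\infty)\times\mathscr H$. By Minty's theorem, the maps $J_1^M$ are exactly the firmly nonexpansive self-maps of $\mathscr H$.

**Lemma 2.2.** [17, Chapter 12], [18] *Let $N$ be maximal monotone on $\mathbb R^d$.*

1. *The graph of $N$ is closed, and its values are convex.*
2. *The set $\overline{\operatorname{dom}}\,N$ is convex. On its interior, $N$ has nonempty values and is locally bounded.*
3. *The points at which $N$ has more than one value form a Lebesgue null set.*

A continuous map on $\mathbb R^d$ is *piecewise affine* if it is affine on each of finitely many closed sets covering $\mathbb R^d$. Sets with empty interior can be discarded, because the remaining ones have a closed dense union. The derivatives on the interiors of the remaining sets are the *linear parts* of the map.

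A *spiral plane* of a real matrix $Q$ is a two-dimensional invariant subspace on which, after an isometric identification with $\mathbb C$, $Q$ is multiplication by a nonreal number. Write $v\cdot w=\sum_jv_jw_j$ for $v,w\in\mathbb C^d$. Separating real and imaginary parts shows that $Q$ has a spiral plane if and only if some nonreal eigenvalue has an eigenvector $v$ with $v\cdot v=0$. Symmetric matrices have no spiral plane.

**Lemma 2.3.** *The $d\times d$ matrices with a spiral plane form a Lebesgue null set.*

*Proof.* For $d\ge2$, such a matrix is specified by an oriented plane, a complex number, and a linear map from the orthogonal complement of the plane into $\mathbb R^d$. The set is therefore a smooth image of a manifold of dimension $2(d-2)+2+d(d-2)=d^2-2$. □

## 3. Main Results

In this section, we formulate the problem and construct different operators with equal residual functions. For $M=M_F$, we have $H_r=rM_r$ and $h_r=\frac{r^2}{2}\|M_r\cdot\|^2$.

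**Definition 3.1.** Maximal monotone operators $M$ and $\widetilde M$ are *isoresidual* if
$$\|M_rz\|=\|\widetilde M_rz\|,\quad\forall z\in\mathscr H,\ r>0 .$$
The operator $M$ is *determined* if it is isoresidual to no other maximal monotone operator. A bifunction $F$ is *determined* if $M_F$ is.

**Assumption 3.1.** The operators $M$ and $\widetilde M$ are maximal monotone and isoresidual, and $M^{-1}(0)\neq\emptyset$.

Isoresidual operators have the same zeros, so this assumption is symmetric in $M$ and $\widetilde M$.

**Remark 3.1.** For $F(x,y)=|y|-|x|$ on $\mathbb R$, we have $h_r(x)=\frac12\min\{x^2,r^2\}$. Thus $h_r$ need not be convex or differentiable, contrary to a statement in [4, Section 3] that the convergence proof there does not use. Also, $H_r\ne\nabla h_r$ for $|x|>r$.

**Remark 3.2.** A zero is needed, since constant operators of equal norm are isoresidual. One value of $r$ is not enough. On $\mathbb C$, the operator $Mx=x/\zeta$ with $\operatorname{Re}\zeta>0$ has $M_rz=z/(\zeta+r)$. For fixed $r$ and small $\phi$, the choices $\zeta=1$ and $\zeta=(1+r)e^{i\phi}-r$ therefore give the same $h_r$. On $\mathbb R$, every operator with a zero is determined, because the nondecreasing function $M_r$ is recovered from $|M_r|$.

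**Construction 3.1.** Let $L$ be a monotone matrix that acts as $\lambda\notin\mathbb R$ on a spiral plane $\Pi$. Put $\zeta=1/\lambda$ and $K=(\bar\zeta-\zeta)P_\Pi$, and define
$$\widetilde L=L(I+KL)^{-1}.$$

**Proposition 3.1.** *The matrix $\widetilde L$ is monotone, different from $L$, and isoresidual to $L$.*

*Proof.* The map $I+KL$ multiplies $\Pi$ by $\lambda/\bar\lambda$ and induces the identity on $\mathbb R^d/\Pi$. Hence it is invertible, and $\widetilde L$ acts on $\Pi$ as $\bar\lambda$. As set-valued operators, $\widetilde L^{-1}=L^{-1}+K$. Since $K$ is skew, $\widetilde L$ is monotone.

Let $y=L_rz$. Obtain $\tilde y$ from $y$ by multiplying its component in $\Pi$ by the unimodular number $(\zeta+r)/(\bar\zeta+r)$. Since $\tilde y-y\in\Pi$, we have $L^{-1}\tilde y=L^{-1}y+\zeta(\tilde y-y)$. Therefore
$$\widetilde L^{-1}\tilde y+r\tilde y=L^{-1}y+ry+(\bar\zeta+r)P_\Pi\tilde y-(\zeta+r)P_\Pi y=L^{-1}y+ry\ni z .$$
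By (2.1), $\widetilde L_rz=\tilde y$, and $\|\tilde y\|=\|y\|$. □

**Construction 3.2.** Let $e_1,e_2,e_3\in\mathscr H$ be orthonormal. Write $x_j=\langle x,e_j\rangle$ and $\mathscr B_\delta=\{x:\|x-e_1\|<\delta\}$. On $\mathscr B_{1/2}$, put
$$\theta(x)=\arcsin\frac{x_3}{\|x\|},\qquad Z=\nabla\theta,\qquad Z^\perp(x)=\frac{x_1e_2-x_2e_1}{\|x\|\sqrt{x_1^2+x_2^2}} .$$
Choose smooth functions $\eta$ and $\chi$ of $\|x-e_1\|^2$ such that $\eta=1$ on $\mathscr B_{1/4}$, $\eta=0$ outside $\mathscr B_{1/3}$, $\chi(e_1)=1$, and $\chi=0$ outside $\mathscr B_{1/8}$. For $\kappa\in[0,1]$, define
$$f=\tfrac12\|\cdot\|^2+\varepsilon\eta\theta,\qquad M^\kappa=\nabla f+\varepsilon\big[(\cos(\kappa\chi)-1)Z+\sin(\kappa\chi)Z^\perp\big],$$
with the perturbations extended by zero. They have bounded derivatives, uniformly in $\kappa$. Fix $\varepsilon\in(0,\frac1{64}]$ so small that every $M^\kappa-I$ is $\frac12$-Lipschitz.

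**Proposition 3.2.** *The operators $M^\kappa$ are pairwise different. For all $x,z\in\mathscr H$ and $r>0$, the numbers $\|M^\kappa x\|$, $\|M^\kappa_rz\|$ and $\|J_r^{M^\kappa}z\|$ are independent of $\kappa$.*

*Proof.* The first claim follows from $M^\kappa e_1=e_1+\varepsilon(\cos\kappa\,e_3+\sin\kappa\,e_2)$.

The vectors $x$, $Z(x)$ and $Z^\perp(x)$ are pairwise orthogonal, and the last two have norm $1/\|x\|$. Hence, on $\mathscr B_{1/4}$,
$$\|M^\kappa x\|^2=\|x\|^2+\frac{\varepsilon^2}{\|x\|^2},\qquad \|x+rM^\kappa x\|^2=(1+r)^2\|x\|^2+\frac{r^2\varepsilon^2}{\|x\|^2}. \tag{3.1}$$
Outside $\mathscr B_{1/8}$ we have $M^\kappa=M^0$. So $\|M^\kappa x\|$ is independent of $\kappa$.

Let $x=J_r^{M^0}z$ and $\tilde x=J_r^{M^\kappa}z$. If $\tilde x\notin\mathscr B_{1/8}$, then $x=\tilde x$. Otherwise, since $M^0$ is $\frac12$-strongly monotone,
$$\Big(1+\frac r2\Big)\|x-\tilde x\|\le r\|M^\kappa\tilde x-M^0\tilde x\|\le\frac{2r\varepsilon}{\|\tilde x\|}\le\frac{16r\varepsilon}{7}.$$
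Thus $\|x-\tilde x\|<\frac18$, and both points lie in $\mathscr B_{1/4}$. The function $s\mapsto(1+r)^2s+r^2\varepsilon^2/s$ is strictly increasing for $s\ge\varepsilon$. Since $x+rM^0x=z=\tilde x+rM^\kappa\tilde x$, the second identity in (3.1) gives $\|x\|=\|\tilde x\|$. The first then gives
$$\|M^0_rz\|=\|M^0x\|=\|M^\kappa\tilde x\|=\|M^\kappa_rz\|. \qquad\square$$

**Construction 3.3.** Let $0<a<b<\frac32a$, and let $S$ be multiplication by $1/s$ on $L^2(a,b)$. For $y\in L^2(a,b)$, put
$$Y(s)=\int_a^sy,\qquad W(y)=\big(\min\{0,Y(b)\}-Y\big)_+ .$$
Define $\widetilde S=(S^{-1}+W)^{-1}$.

**Proposition 3.3.** *The operator $\widetilde S$ is everywhere defined, Lipschitz continuous and monotone. It is different from $S$ and isoresidual to $S$.*

*Proof.* Since $\|Y\|_\infty\le\sqrt{b-a}\,\|y\|$, the map $W$ is Lipschitz with constant $2(b-a)<a$. Thus $S^{-1}+W$ is Lipschitz and strongly monotone, so it is a bijection with a Lipschitz monotone inverse. If $y=-1$ on the left half of $(a,b)$ and $y=1$ on the right half, then $W(y)\ne0$. Hence $\widetilde S\neq S$.

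Let $y=\widetilde S_rz$ and $w=W(y)$. The function $w$ is absolutely continuous, $w(a)=w(b)=0$, and $ww'=-wy$ almost everywhere. By (2.1), $z=(s+r)y+w$, so $S_rz=y+w/(s+r)$. Consequently,
$$\|S_rz\|^2-\|\widetilde S_rz\|^2=\int_a^b\Big(\frac{2wy}{s+r}+\frac{w^2}{(s+r)^2}\Big)ds=-\Big[\frac{w^2}{s+r}\Big]_a^b=0. \qquad\square$$

## 4. Uniqueness Analysis

For $x,y\in\mathscr H$, call
$$\ell(x,y)=\{(r,x+ry):r>0\}$$
a *ray* with *velocity* $y$. It is an *$M$-ray* if $y\in Mx$. Different rays meet at most once. By (2.1), exactly one $M$-ray passes through each point $(r,z)$, and its velocity is $M_rz$. In particular,
$$\text{a ray that meets an $M$-ray different from itself is not an $M$-ray.} \tag{4.1}$$
Under Assumption 3.1, an $M$-ray and an $\widetilde M$-ray that meet have velocities of equal norm.

**Lemma 4.1.** *Under Assumption 3.1, let $y\in\widetilde Mx$ and $p(r)=M_r(x+ry)$. Then $\|p(r)\|=\|y\|$ for all $r>0$, and $p(r)\to y$ as $r\to\infty$. If $y\notin Mx$, then $p(r)\ne y$ for all $r$.*

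*Proof.* The first claim holds because $\widetilde M_r(x+ry)=y$. The last follows from $p(r)\in M(x+r(y-p(r)))$. For a zero $x^*$ of $M$, monotonicity and the first claim give
$$0\le\langle p(r),\,x-x^*+r(y-p(r))\rangle=\langle p(r),x-x^*\rangle-\frac r2\|p(r)-y\|^2 .$$
Hence $\|p(r)-y\|^2\le2\|y\|\|x-x^*\|/r$. □

In the next three lemmas, $\mathscr H=\mathbb C$, $\mathbb T_t=\{y:|y|=t\}$ with $t>0$, $N=M^{-1}$ and $\widetilde N=\widetilde M^{-1}$.

**Lemma 4.2.** *Let $a,\zeta,u\in\mathbb C$ and $y_1,y_2,p\in\mathbb T_t$, with $y_1\ne y_2$. If $\ell(u,p)$ meets both rays $\ell(a+\zeta y_j,y_j)$, then $u=a+\bar\zeta p$.*

*Proof.* Put $\xi=(u-a)/p$. There are $r_1,r_2>0$ with $(\xi+r_j)p=(\zeta+r_j)y_j$. If $r_1=r_2$, then $\zeta=-r_1=\xi$, and we are done. Otherwise, the two equalities $|\xi+r_j|=|\zeta+r_j|$ give $\xi\in\{\zeta,\bar\zeta\}$. The case $\xi=\zeta\notin\mathbb R$ would force $y_1=p=y_2$. □

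Let $\mathscr E$ be the set of points at which each of $N$ and $\widetilde N$ has at most one value. For each velocity in $\mathscr E$, there is at most one $M$-ray and at most one $\widetilde M$-ray. Call $t$ *regular* if $\mathscr E\cap\mathbb T_t$ is dense in $\mathbb T_t$. By Lemma 2.2(3) and Fubini's theorem, almost every $t$ is regular.

**Lemma 4.3.** *Under Assumption 3.1, suppose that $t$ is regular and that $N$ and $\widetilde N$ differ somewhere on $\mathbb T_t$. Then there are $a,\zeta\in\mathbb C$ such that*
$$a+\zeta y\in N(y),\qquad a+\bar\zeta y\in\widetilde N(y),\qquad\forall y\in\mathbb T_t. \tag{4.2}$$

*Proof.* Call a ray with velocity in $\mathbb T_t$ *exceptional* if it belongs to exactly one of the two families of $M$-rays and $\widetilde M$-rays. By hypothesis, such a ray exists. The rays of the other family that meet it are exceptional by (4.1), and their velocities fill a nondegenerate arc by Lemma 4.1. Applying this once or twice, we find an exceptional $\widetilde M$-ray $m_1=\ell(x_1,y_1)$ with $y_1\in\mathscr E$.

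*Step 1: a formula on an arc.* Fix $P\in m_1$, and take $P'\ne P$ on the $M$-ray through $P$. Let $m_2=\ell(x_2,y_2)$ be the $\widetilde M$-ray through $P'$. Then $m_2\ne m_1$ and $y_2\in\mathbb T_t$. Since $y_1\in\mathscr E$, we have $y_2\ne y_1$. We can thus choose $a,\zeta$ with $x_j=a+\bar\zeta y_j$ for $j=1,2$.

Put $p_j(r)=M_r(x_j+ry_j)\in\mathbb T_t$. By Lemma 4.1, $p_1$ avoids $y_1$, and $p_1(r_1)\ne p_1(r_2)$ for some $r_1<r_2$. As $P'\to P$, we have $(x_2,y_2)\to(x_1,y_1)$, so $p_2\to p_1$ uniformly on $[r_1,r_2]$. Fix $P'$ close to $P$. By the intermediate value theorem in $\mathbb T_t\setminus\{y_1\}$, the images of $p_1$ and $p_2$ then contain a common open arc $\Gamma$.

For $p\in\Gamma\cap\mathscr E$, the unique $M$-ray with velocity $p$ meets both $m_1$ and $m_2$. By Lemma 4.2, it is $\ell(a+\zeta p,p)$. By (4.1), it is not an $\widetilde M$-ray. Both graphs are closed, so $a+\zeta p\in N(p)$ on all of $\Gamma$, and the set
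$$\mathscr U=\operatorname{int}_{\mathbb T_t}\{p\in\mathbb T_t:\ a+\zeta p\in N(p)\setminus\widetilde N(p)\}$$
is nonempty.

Monotonicity on $\Gamma$ gives $\operatorname{Re}\zeta\ge0$. An intersection with $m_1$ gives $(\zeta+r)p=(\bar\zeta+r)y_1$ with $r>0$ and $p\neq y_1$. Hence $\zeta\notin\mathbb R$.

*Step 2: propagation.* Put
$$\widetilde{\mathscr U}=\operatorname{int}_{\mathbb T_t}\{y\in\mathbb T_t:\ a+\bar\zeta y\in\widetilde N(y)\setminus N(y)\},\qquad\sigma(r)=\frac{\zeta+r}{\bar\zeta+r}.$$
We claim that $\sigma(r)\mathscr U\subset\widetilde{\mathscr U}$ for every $r>0$.

Let $p\in\mathscr U\cap\mathscr E$, and let $\ell(x,y)$ be the $\widetilde M$-ray through $(r,a+(\zeta+r)p)$. It meets $\ell(a+\zeta p,p)$ only there. Since $p\in\mathscr E$, the continuous function $s\mapsto M_s(x+sy)\in\mathbb T_t$ takes the value $p$ only at $s=r$. It therefore takes two different values $q_1,q_2\in\mathscr U\cap\mathscr E$. So $\ell(x,y)$ meets both rays $\ell(a+\zeta q_j,q_j)$, and Lemma 4.2 gives $x=a+\bar\zeta y$. From $x+ry=a+(\zeta+r)p$, we get $y=\sigma(r)p$.

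By density and closedness, $a+\bar\zeta y\in\widetilde N(y)$ whenever $y=\sigma(r)p$ with $p\in\mathscr U$. The ray $\ell(a+\bar\zeta y,y)$ meets the $M$-ray $\ell(a+\zeta p,p)$, and $y\neq p$. By (4.1), $a+\bar\zeta y\notin N(y)$. Since $\sigma(r)\mathscr U$ is open, the claim follows.

By symmetry, $\overline{\sigma(s)}\,\widetilde{\mathscr U}\subset\mathscr U$ for $s>0$. Hence every rotation $\sigma(r)\overline{\sigma(s)}$ maps $\mathscr U$ into itself. These include all sufficiently small rotations, because $\sigma$ is continuous and nonconstant. Therefore $\mathscr U=\widetilde{\mathscr U}=\mathbb T_t$. □

**Lemma 4.4.** *The conclusion of Lemma 4.3 holds without the assumption that $t$ is regular.*

*Proof.* By symmetry, we may assume that $y_0\in\widetilde Mx_0\setminus Mx_0$ with $|y_0|=t$. Let $p(\cdot)$ be the corresponding function of Lemma 4.1. For large $r$, put
$$p=p(r),\qquad u=x_0+r(y_0-p)\in N(p),\qquad q=\tfrac12(p+y_0).$$
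The convex set $\overline{\operatorname{dom}}\,N$ contains $0$ and the short arc from $p$ to $y_0$. Hence $q$ is an interior point of it.

Suppose that $N=\widetilde N$ on all circles of regular radius near $|q|$. Choose $q_k\to q$ on such circles and $v_k\in N(q_k)=\widetilde N(q_k)$. By Lemma 2.2, a subsequence of $\{v_k\}$ converges to some $v\in N(q)\cap\widetilde N(q)$. Adding $\langle u-v,p-q\rangle\ge0$ and $\langle v-x_0,q-y_0\rangle\ge0$, we obtain
$$0\le\langle u-x_0,p-y_0\rangle=-r|p-y_0|^2<0,$$
a contradiction.

Now $|q|<t$, and $|q|\to t$ as $r\to\infty$. So there are regular radii $t_k<t$, with $t_k\to t$, on whose circles $N$ and $\widetilde N$ differ. Lemma 4.3 gives pairs $(a_k,\zeta_k)$ satisfying (4.2) on $\mathbb T_{t_k}$. In particular, $\overline{\operatorname{dom}}\,N$ contains the closed disc of radius $t$. Since the graphs are closed, it remains to show that $\mu_k=|a_k|+|\zeta_k|$ is bounded.

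If not, pass to a subsequence with $\mu_k\to\infty$ and $(a_k,\zeta_k)/\mu_k\to(a,\zeta)\ne(0,0)$. For $y\in\mathbb T_t$ and $v\in N(w)$, monotonicity gives
$$\Big\langle a_k+\zeta_k\frac{t_k}{t}y-v,\ \frac{t_k}{t}y-w\Big\rangle\ge0. \tag{4.3}$$
Divide by $\mu_k$ and pass to the limit. We obtain $\langle a+\zeta y,y-w\rangle\ge0$ for $w\in\operatorname{dom}N$, and hence for all $|w|\le t$. Thus $a+\zeta y\in[0,\infty)y$ for every $y\in\mathbb T_t$, which forces $a=0$ and $\zeta>0$.

On the other hand, (4.3) with $y=w=p$ and $v=u$ gives $\langle a_k+\zeta_k\frac{t_k}tp-u,p\rangle\le0$, because $t_k<t$. Dividing by $\mu_k$ yields $\zeta t^2\le0$ in the limit, a contradiction. □

We can now classify the isoresidual pairs in the plane.

**Theorem 4.1.** *Let $M$ and $\widetilde M$ be maximal monotone on $\mathbb R^2=\mathbb C$, and let $M$ have a zero. They are isoresidual if and only if they have the same zeros and, for each $t>0$, one of the following holds:*

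(a) *$M^{-1}y=\widetilde M^{-1}y$ for all $|y|=t$;*

(b) *there are $a\in\mathbb C$, a real number $c\ne0$, and a nonempty closed interval $\Lambda\subset[0,\infty)$, possibly a single point, such that*
$$M^{-1}y=a+(\Lambda+ic)y,\qquad\widetilde M^{-1}y=a+(\Lambda-ic)y,\qquad\forall\,|y|=t .$$

*In particular, the subdifferential of a proper lower semicontinuous convex function on $\mathbb R^2$ that has a minimizer is determined.*

*Proof.* By (2.1), $\{z:|M_rz|=t\}=\bigcup_{|y|=t}(N(y)+ry)$. In case (b), this is the union of the circles with centre $a$ and radii $t|b+r+ic|$, $b\in\Lambda$. It does not depend on the sign of $c$. This proves sufficiency.

Conversely, suppose that the operators are isoresidual and that (a) fails for $t$. Lemma 4.4 gives (4.2) with $\zeta=b_0+ic$, and $b_0\ge0$ by monotonicity. Let $y\in\mathbb T_t$ and $a+(\zeta+\xi)y\in N(y)$. Monotonicity against the value (4.2) at $e^{i\phi}y$ reads
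$$(\operatorname{Re}\xi+2b_0)(1-\cos\phi)\ge\operatorname{Im}\xi\,\sin\phi,\quad\forall\phi\in\mathbb R .$$
Hence $\xi$ is real and $\xi\ge-2b_0$. Every element of $N(y)$ thus has the form $a+(b+ic)y$ with $b\ge-b_0$. The same holds for $\widetilde N(y)$, with $-c$ in place of $c$. For real $b$, define
$$Y_b=\{y\in\mathbb T_t:a+(b+ic)y\in N(y)\},\qquad\widetilde Y_b=\{y\in\mathbb T_t:a+(b-ic)y\in\widetilde N(y)\}.$$

Let $y\in Y_b$ and $r>b_0$. Considering the $\widetilde M$-ray through $(r,a+(b+r+ic)y)$, we find $\tilde b$ and $\tilde y\in\widetilde Y_{\tilde b}$ with
$$(b+r+ic)y=(\tilde b+r-ic)\tilde y .$$
Both $b+r$ and $\tilde b+r$ are positive, so comparing moduli gives $\tilde b=b$. By this and the symmetric argument,
$$\sigma_b(r)Y_b\subset\widetilde Y_b,\qquad\overline{\sigma_b(r)}\,\widetilde Y_b\subset Y_b,\qquad\text{where }\sigma_b(r)=\frac{b+r+ic}{b+r-ic}.$$
If $c=0$, these inclusions give (a). So $c\ne0$. As in Lemma 4.3, the sets $Y_b$ and $\widetilde Y_b$ are then both empty or both equal to $\mathbb T_t$.

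Put $\Lambda=\{b:Y_b=\mathbb T_t\}$. It contains $b_0$, it is a closed interval by Lemma 2.2(1), and it lies in $[0,\infty)$ by monotonicity. This proves (b).

Finally, suppose that (b) holds. Take $b\in\Lambda$, $\phi=\pm2\pi/n$, $y_j=te^{ij\phi}$ and $x_j=a+(b+ic)y_j\in N(y_j)$. Then
$$\sum_{j=0}^{n-1}\langle x_j,y_{j+1}-y_j\rangle=nt^2\big(c\sin\phi-b(1-\cos\phi)\big).$$
This is positive for large $n$ and a suitable sign of $\phi$. So $N$ is not cyclically monotone, and $M$ is not a subdifferential. □

The last assertion of Theorem 4.1 fails in every higher dimension.

**Theorem 4.2.** *Let $3\le\dim\mathscr H\le\infty$. There is a strongly convex $C^\infty$ function $f$ with Lipschitz gradient such that $\nabla f$ is isoresidual to a continuum of other smooth, Lipschitz continuous and strongly monotone operators. None of these is a gradient, and their resolvents have the same pointwise norms as those of $\nabla f$.*

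*Proof.* Use Construction 3.2 and Proposition 3.2. If some $M^\kappa$ with $\kappa>0$ were a gradient, its potential would be smooth and strongly convex, with the same gradient norm as $f$. The theorem of [5] recalled in Section 1 would then give $M^\kappa=M^0$. □

**Theorem 4.3.** *Let $M$ be maximal monotone on $\mathbb R^d$ and have a zero. If $J_1^M$ is piecewise affine and none of its linear parts has a spiral plane, then $M$ is determined. A monotone matrix is determined if and only if it has no spiral plane.*

*Proof.* Let $\widetilde M$ be isoresidual to $M$, let $y\in\widetilde Mx$, and put $e(r)=p(r)-y$ with $p$ as in Lemma 4.1. Since $y+e(r)\in M(x-re(r))$,
$$x-re(r)=J_1^M\big(x+y+(1-r)e(r)\big).$$
Along some sequence $r_n\to\infty$, the argument on the right stays in one piece, on which $J_1^Mz=Qz+q$. Hence
$$\big(Q+r_n(I-Q)\big)e(r_n)=w,\qquad w:=(I-Q)x-Qy-q .$$
Both $Q$ and $I-Q$ are monotone, since $J_1^M$ is firmly nonexpansive. Therefore $Q+r(I-Q)$ is invertible for $r>0$. The rational function $\hat e(r)=(Q+r(I-Q))^{-1}w$ agrees with $e$ at every $r_n$. By Lemma 4.1, it vanishes at infinity and satisfies
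$$2y\cdot\hat e+\hat e\cdot\hat e=0 \tag{4.4}$$
at every $r_n$, and hence identically.

Suppose that $\hat e\not\equiv0$. Then it has a pole $r_0\in\mathbb C$ of order $k\geq1$, with leading Laurent coefficient $v\ne0$. The terms of order $2k$ in (4.4) give $v\cdot v=0$. If $r_0$ were real, then $v$ would be real, which is impossible. Moreover, $(Q+r_0(I-Q))v=0$, that is,
$$Qv=\frac{r_0}{r_0-1}v .$$
This eigenvalue is nonreal, so $Q$ has a spiral plane, a contradiction.

Thus $e(r_n)=0$ and $y\in Mx$. We have shown that the graph of $\widetilde M$ lies in that of $M$, and maximality gives $\widetilde M=M$.

A monotone matrix $L$ has the same spiral planes as $(I+L)^{-1}$. The last assertion therefore follows from the first and Proposition 3.1. □

Let $\mathscr X$ be the set of maximal monotone operators on $\mathbb R^d$ with $0\in M0$, with the topology of locally uniform convergence of $J_1^M$. By the theorems of Minty and Arzelà–Ascoli, $\mathscr X$ is compact and metrizable.

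**Theorem 4.4.** *The determined operators form a dense $G_\delta$ subset of $\mathscr X$.*

*Proof.* The vector $y=M_rz$ is the unique solution of $z-ry=J_1^M(z-ry+y)$, and $\|y\|\le\|z\|/r$ for $M\in\mathscr X$. Hence it depends continuously on $M$, and the isoresidual pairs form a closed subset of $\mathscr X\times\mathscr X$.

An operator isoresidual to a member of $\mathscr X$ belongs to $\mathscr X$. So the undetermined operators are the union, over $k\geq 1$, of the projections of the compact sets of isoresidual pairs at distance at least $1/k$. This union is an $F_\sigma$ set.

For density, let $M\in\mathscr X$. The map $R=2J_1^M-I$ is nonexpansive and fixes $0$. For $\varrho>0$, define the nonexpansive radial map
$$\pi(z)=\min\{\|z\|,(2\varrho-\|z\|)_+\}\frac z{\|z\|},\qquad\pi(0)=0 .$$
For small $\delta>0$, the map $(1-\delta)R\circ\pi$ is a compactly supported strict contraction, close to $R$ on the ball of radius $\varrho$. Mollify it, and interpolate the result affinely on a fine standard triangulation of $\mathbb R^d$. The derivatives of the interpolants converge uniformly as the mesh tends to zero. We thus obtain a nearby piecewise affine map whose finitely many linear parts $R_j$ have norm less than one.

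By Lemma 2.3, there is an arbitrarily small matrix $\Delta$ such that no $R_j+\Delta$ has a spiral plane. Add $\Delta$ to the map and subtract its value at $0$, obtaining a nonexpansive map $\widehat R$. Then $\frac12(I+\widehat R)$ is the resolvent of an element of $\mathscr X$, which is determined by Theorem 4.3. Such elements come arbitrarily close to $M$. □

In infinite dimensions, symmetry of a linear operator no longer suffices. We say that a self-adjoint operator $S$ *has Lebesgue spectrum on an interval* if, for some $\alpha<\beta$, its restriction to a closed invariant subspace is orthogonally equivalent to multiplication by the variable on $L^2(\alpha,\beta)$.

**Theorem 4.5.** *A bounded positive semidefinite self-adjoint operator $S$ on $\mathscr H$ is determined if and only if it has Lebesgue spectrum on no interval. If it is not determined, it is isoresidual to a different Lipschitz continuous monotone map on $\mathscr H$.*

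*Proof.* Suppose that $S$ has Lebesgue spectrum on $(\alpha,\beta)$. Shrinking the interval, we may assume that $0<\alpha<\beta<\frac32\alpha$. After the change of variable $s=1/\lambda$, the corresponding part of $S$ is the operator of Construction 3.3. Replace this part by $\widetilde S$, and keep $S$ on the orthogonal complement. The squared residuals of an orthogonal sum add, so Proposition 3.3 gives the required map.

Conversely, let $\widetilde M\ne S$ be isoresidual to $S$. By maximality, there is $y\in\widetilde Mx$ with $w:=Sx-y\ne0$. The function of Lemma 4.1 is
$$p(r)=S(I+rS)^{-1}(x+ry)=y+(I+rS)^{-1}w .$$
Let $\mathsf P$ be the spectral measure of $S$, and put $\mu=\langle\mathsf P(\cdot)w,w\rangle$ and $\nu=\langle\mathsf P(\cdot)y,w\rangle$. By the Cauchy–Schwarz inequality, $\nu\ll\mu$. Since $p(r)\to y$, we have $\mu(\{0\})=0$. The equality $\|p(r)\|=\|y\|$ becomes
$$\int\frac{d\mu(\lambda)}{(1+r\lambda)^2}=-2\int\frac{d\nu(\lambda)}{1+r\lambda},\qquad r>0 .$$
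Expanding in powers of small $r$ gives $(k+1)\int\lambda^kd\mu=-2\int\lambda^kd\nu$ for all $k\ge0$. Hence
$$\int(\lambda\varphi)'\,d\mu=-2\int\varphi\,d\nu$$
for every polynomial $\varphi$. Since the measures have compact support, this holds for every $C^1$ function $\varphi$ as well.

Take $\varphi=\psi/\lambda$ with $\psi\in C_c^\infty(0,\infty)$. We find that the distributional derivative of $\mu$ on $(0,\infty)$ is the Radon measure $2\lambda^{-1}\nu$. So $\mu$ has a density $\rho$ that is locally of bounded variation. Since $\nu\ll\mu$, the measure $\nu$ is absolutely continuous too, and $\rho$ can be chosen continuous on $(0,\infty)$.

As $\mu\ne0$, the density $\rho$ is positive on some $[\alpha,\beta]\subset(0,\infty)$. The map
$$\varphi\mapsto\big(\varphi\rho^{-1/2}\mathbf 1_{(\alpha,\beta)}\big)(S)\,w$$
is an isometry from $L^2(\alpha,\beta)$ into $\mathscr H$ that intertwines multiplication by $\lambda$ with $S$. Thus $S$ has Lebesgue spectrum on $(\alpha,\beta)$. □

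## 5. Applications

We now return to bifunctions and convex functions.

**5.1. Split equilibrium and variational inequality problems.** Fix a bounded linear operator $A$ with dense range. By continuity, the functions $g_r$ of Section 1 determine the residual functions of $F_2$. If $F_1$ and $F_2$ are determined, the scalar functions $g_r,h_r$, $r>0$, therefore determine all the maps $G_r,H_r$. On the other hand, the constructions of Section 3 give different monotone variational inequalities with the same $h_r$. Used as $F_1$, they give the same step size (1.3) at every point $w_n$.

**Theorem 5.1.** *Let $\mathscr C\subset\mathbb R^d$ be a nonempty convex polyhedron, and let $F(x,y)=\langle Lx+b,y-x\rangle$ with a monotone matrix $L$. For every symmetric such $L$, and for Lebesgue almost every such $L$, the bifunction $F$ is determined whenever $EP(F)\neq\emptyset$.*

*Proof.* Let $u=T_1^Fz$ lie in the relative interior of a face parallel to the subspace $V$, and put $L_V=P_VL|_V$. The defining inequality of $u$ gives $P_V(u+Lu+b-z)=0$. Hence $T_1^F$ is piecewise affine, with linear parts among the finitely many matrices $(I+L_V)^{-1}P_V$.

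A spiral plane of such a matrix lies in $V$ and is a spiral plane of $L_V$. There is none if $L$ is symmetric. By Lemma 2.3, there is none for almost every $L$, since $L\mapsto L_V$ is linear and surjective. Now apply Theorem 4.3. □

**5.2. Convex minimization problems.** In the determination theorems of [5, 6, 7], both objects are assumed to come from functions. With all values of $r$ available, the next result derives this property for one of them in two settings.

**Theorem 5.2.** *Let $f$ be a proper lower semicontinuous convex function on $\mathbb R^d$ with a minimizer. Suppose that $d\le2$ or that $f$ is piecewise linear-quadratic. If $M$ is maximal monotone and*
$$\|z-J_r^Mz\|=\|z-\operatorname{prox}_{rf}z\|,\quad\forall z\in\mathbb R^d,\ r>0,$$
*then $M=\partial f$. For each $d\ge3$, the conclusion fails for some smooth strongly convex $f$.*

*Proof.* The case $d\le2$ follows from Remark 3.2 and Theorem 4.1. If $f$ is piecewise linear-quadratic, then $\operatorname{prox}_f$ is piecewise affine [17, Proposition 12.30]. Since it is a gradient, its linear parts are symmetric, and Theorem 4.3 applies. The last assertion is Theorem 4.2. □

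## 6. Examples

**Example 6.1.** Let $c$ be a sum of $k$ smooth bump functions on $(0,\infty)$. Suppose that they have disjoint compact supports, that each is positive exactly on one interval, and that $|tc'(t)|\le1$. On $\mathbb C$, put
$$N(y)=(1+ic(|y|))y .$$
In the polar frame, the symmetric part of $DN$ has diagonal entries $1$ and off-diagonal entries $tc'(t)/2$. So $N$ is Lipschitz and strongly monotone, and it remains so if the sign of any bump is reversed.

By Theorem 4.1, all these reversals give operators isoresidual to $M=N^{-1}$. Conversely, the inverse of any operator isoresidual to $M$ equals $(1\pm ic(t))y$ on each circle $\mathbb T_t$. It is continuous by Lemma 2.2, so the sign is constant on each bump. Exactly $2^k$ maximal monotone operators therefore have the residual functions of $M$.

**Example 6.2.** On $\ell_2(\mathbb Z)$, let $(Sx)_j=2x_j-x_{j-1}-x_{j+1}$. The spectral measure of a coordinate vector has density $1/(\pi\sqrt{\lambda(4-\lambda)})$ on $(0,4)$. By Theorem 4.5, the bifunction $\langle Sx,y-x\rangle$ is not determined. Every finite section of $S$ is determined, and so is every bounded nonnegative diagonal operator, including those defining the bifunctions in [4, Example 6.2].

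Absolutely continuous spectrum alone does not cause ambiguity. Let $K\subset(0,\infty)$ be compact and nowhere dense, with positive measure. Multiplication by the variable on $L^2(K)$ is determined, because its spectrum contains no interval.

## 7. Conclusion

We studied whether the residual functions of a solvable monotone equilibrium problem, known for all parameters, determine its resolvents. We gave complete answers for planar operators, monotone matrices, and bounded positive semidefinite self-adjoint operators. In every finite dimension, the answer is positive for generic operators with a zero at the origin. From dimension three on, it can be negative even for smooth strongly convex minimization.

We have not classified the nonlinear isoresidual pairs in dimension three or more. In particular, we do not know whether the gradient of every real-analytic strongly convex function on $\mathbb R^d$ is determined.
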